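# Sampling and Memory Limits for the Tensor Graphical Lasso Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the sparse Kronecker sum model behind the Tensor Graphical Lasso (TeraLasso) can be estimated when the data are too large to read in full or to hold in memory. Consider $n$ Gaussian tensors with $K$ axes of length $d$, precision eigenvalues bounded above and below, and factor graphs of degree at most $\Delta$. Put $p=d^K$ and $a=d\Delta\{1+\log(d/\Delta)\}$, and take as loss the squared Frobenius error divided by $p$. If $Q\ge K^4\Delta a$ entries of a single tensor may be chosen adaptively, the minimax risk is of order $K^2a/(Q\log_dQ)$. If all $np\ge K^4\Delta a$ entries are read once, in the best data-independent order, with $B$ bits of memory, it is of order $K^2a/(np\min\{K,\log_dB\})$, provided $B$ exceeds a polynomial in $K$, $d$ and $\log n$. In this regime, reaching the unrestricted rate $Ka/(np)$ in one pass takes memory exponential in $K$, although the model has fewer than $Kd^2$ parameters. The sampling result extends to unequal dimensions and degrees. The lower bounds rest on a weighted isoperimetric inequality for Cartesian products, and they are attained by applying TeraLasso to corrected Gram matrices of small subtensors.

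## 1 Introduction

Data indexed by several coordinates, such as location, time and experimental condition, are naturally arranged as tensors. The number of entries grows exponentially with the number of coordinates. A structured covariance model keeps the number of parameters small, but the entries must still be measured and processed.

The TeraLasso of Greenewald, Zhou and Hero (2019), hereafter GZH, models the precision matrix of a $K$-way tensor as a Kronecker sum of sparse factors. It is fitted from $K$ Gram matrices, one per axis, and every entry of the tensor contributes to all of them. We show that this $K$-fold reuse has a price. A procedure that handles only $q$ entries together can, in effect, use each entry for only about $\log_dq$ axes of length $d$. This limits how far the GZH error bounds can be improved under a budget on entries or on memory.

### 1.1 The multiway Kronecker sum model under restricted access

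We observe independent centered Gaussian tensors $X_1,\dots,X_n\in\mathbb R^{d_1\times\dots\times d_K}$, with $K\ge2$ and $d_k\ge2$. Their precision matrix is
$$\Omega=\Psi_1\oplus\dots\oplus\Psi_K=\sum_{k=1}^K I\otimes\dots\otimes\Psi_k\otimes\dots\otimes I .$$
Its graph is the Cartesian product of the graphs of the $\Psi_k$. Let $p=\prod_kd_k$, and define the loss of an estimate $\Theta$ as
$$\mathcal L(\Theta)=\|\Theta-\Omega\|_F^2/p .$$

Suppose for now that $d_k=d$, the factor graphs have degree at most $\Delta$, and the spectrum of $\Omega$ is bounded above and below. Theorem 1 of GZH gives a loss of order $K^3d\Delta\log d/(np)$. With $a=d\Delta\{1+\log(d/\Delta)\}$, we obtain the following minimax rates.

| Access to the data | Minimax risk | Conditions |
|---|---|---|
| Unrestricted | $\dfrac{Ka}{np}$ | $np\ge K^2\Delta a$ |
| $Q$ adaptively chosen entries, at most $q$ per tensor | $\dfrac{K^2a}{Q\log_dq}$ | $Q\ge K^4\Delta a$, $\ d\le q\le\min(p,Q)$, $\ Q\le nq$ |
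| One pass in a data-independent order, $B$ bits | $\dfrac{K^2a}{np\min\{K,\log_dB\}}$ | $np\ge K^4\Delta a$, $\ B\ge\{Kd\log(np)\}^C$ |

The first row is the rate suggested by counting parameters, and it serves as a benchmark. The other two rows are the contributions of this paper, and both include $n=1$. Of the two factors of $K$ that separate the GZH bound from the benchmark, one can be removed with polynomial memory. Removing the other in one pass requires $p^{c}$ bits for some $c>0$.

These effects concern the tensor order. For bounded $K$, the terms $\log_dq$ and $\log_dB$ change only constants.

### 1.2 Relevant prior work

Kalaitzis et al. (2013) introduced the two-way model. GZH extended it to all $K$, and Zhou and Greenewald (2024) sharpened the error bounds by about a logarithmic factor. Yoon and Kim (2022) and Lin and Zhang (2024) gave faster solvers. Franks et al. (2021) proved nearly matching bounds for the Kronecker product model. These works use fully observed tensors, and we know of no lower bound for Kronecker sums under restricted access.

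The closest sampling results concern unstructured graphical models, where Dasarathy et al. (2016) gave active algorithms and Scarlett and Cevher (2017) gave lower bounds. Eldar et al. (2020) studied the number of entries needed for Toeplitz covariances. Krishnamurthy and Singh (2013) studied adaptive completion of low rank tensors. Our edge-by-edge reduction under a sparse prior follows the approach of Arias-Castro et al. (2013) to adaptive sensing. We combine it with a likelihood ratio stopped at an intermediate level, a device familiar from sequential analysis and feedback coding (Burnashev, 1976).

For limited memory, the closest statistical results are those of Steinhardt and Duchi (2015) and Dagan and Shamir (2018) on streams of independent samples, and the communication bound of Hadar et al. (2019) for a correlation coefficient. We borrow the use of strong data processing inequalities from this literature. A gain logarithmic in the memory also appears in the input/output bound of Hong and Kung (1981) for the fast Fourier transform. Their bound concerns a fixed computation graph, whereas ours allows arbitrary encodings of the data.

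Edge isoperimetry in Hamming graphs is due to Harper (1964) and Lindsey (1964). Lemma 4 adapts the standard entropy proof (Han, 1978; Boucheron et al., 2013, Chapter 4) to weights determined by the data.

### 1.3 Rationale for the rates

Near $\Omega=I$, information about the edges of $\Psi_k$ comes from pairs of observed entries that differ only in coordinate $k$. A subtensor with $L$ full axes has $q=d^L$ entries, each of which serves $L$ axes. Isoperimetry says that no other set of $q$ entries does better.

This count does not settle the adaptive problem, for two reasons. First, a procedure can search for large entries, whose neighbors are more informative. Second, it can locate likely edges and then read $2\times\dots\times2$ subtensors spanned by them, so that each entry serves $\log_2q$ axes. Our proof shows that neither strategy, nor any other, improves the minimax rate.

**Outline.** Section 2 fixes notation, and Section 3 defines the access models and the estimator. Section 4 states the results, Section 5 gives the algorithms, and Section 6 concludes. All proofs are in the appendices.

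## 2 Notation and Preliminaries

Let $V=[d_1]\times\dots\times[d_K]$, $m_k=p/d_k$ and $\Sigma=\Omega^{-1}$. A *cell* is an element $u$ of $[n]\times V$, and $X_u$ is the entry in that cell. A *mode-$k$ fiber* is a set of $d_k$ cells of one tensor that differ only in coordinate $k$. A *box of type* $J\subseteq[K]$ is obtained by fixing the tensor and the coordinates outside $J$. It has $\mathrm{vol}(J)=\prod_{k\in J}d_k$ cells.

We write $\mathrm{offd}(H)$ for $H$ with its diagonal set to zero, and $|H|_1$ for the entrywise $\ell_1$ norm. For matrices $E_k$ with zero diagonal,
$$\|E_1\oplus\dots\oplus E_K\|_F^2/p=\sum_k\|E_k\|_F^2/d_k .$$

Fix $M\ge2$. Let $\mathcal K_M$ be the convex set of symmetric Kronecker sums with eigenvalues in $[1/M,M]$. The letters $c,C$ denote positive constants. They are absolute in lower bounds and may depend on $M$ in upper bounds.

## 3 Models and Methods

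A procedure may use a random seed independent of the data.

**Definition 1 (adaptive sampling).** Let $2\le q\le\min(p,Q)$ and $Q\le nq$. A *$(Q,q)$-procedure* reads at most $Q$ cells, and at most $q$ from each tensor. Each cell may be chosen using the seed and all values read so far.

**Definition 2 (one pass).** A *$B$-bit procedure* sees all $np$ cells once, in an order determined by its seed. Its state takes at most $2^B$ values. Each new state is an arbitrary measurable function of the seed, the time, the old state and the current entry. The estimate is a function of the seed and the final state.

Definition 2 charges only for what is remembered about the data. The seed and the final computation are free.

Both upper bounds use the following estimator. Partition the axes into groups. For each group $J$, read $\nu_J$ distinct boxes of type $J$. For $k\in J$ these contain $N_k=\nu_J\mathrm{vol}(J)/d_k$ mode-$k$ fibers.

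For a $p\times p$ matrix $H$, let $H^{(k,\mathcal B)}$ be the average of its $d_k\times d_k$ principal submatrices over the mode-$k$ fibers of a box $\mathcal B$. Let $H^{(k)}$ be the average over all mode-$k$ fibers. Given a preliminary estimate $\Theta\in\mathcal K_M$, put
$$S_k(\Theta)=\mathrm{offd}\Big\{(\Theta^{-1})^{(k)}+\frac1{\nu_J}\sum_{\mathcal B}\big(\mathbf x_{\mathcal B}\mathbf x_{\mathcal B}^T-\Theta^{-1}\big)^{(k,\mathcal B)}\Big\},\tag{1}$$
where $\mathbf x_{\mathcal B}$ is the vectorized tensor containing $\mathcal B$. Only entries inside the boxes are used. The correction by $\Theta$ is the difference estimator of survey sampling (Särndal et al., 1992). It compensates for the fact that all fibers in a box share their coordinates outside $J$.

For the diagonal, draw $T$ cells $u_1,\dots,u_T$, a prescribed number from each tensor, uniformly without replacement. Let $\{H_j\}$ be an orthogonal basis of the diagonal Kronecker sums, with $\|H_j\|_F^2=p$. Put
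$$S_0=\sum_jH_j\cdot\frac1T\sum_{t=1}^T[H_j]_{u_tu_t}X_{u_t}^2 .$$
With $\tilde S(\Theta)=S_0+\bigoplus_kS_k(\Theta)$, define
$$\mathcal T(\Theta)=\arg\min_{\Omega'=\oplus_k\Psi_k'\in\mathcal K_M}\Big\{-\log|\Omega'|+\langle\tilde S(\Theta),\Omega'\rangle+\sum_km_k\rho_k|\mathrm{offd}(\Psi_k')|_1\Big\}.\tag{2}$$
This is the $\ell_1$ TeraLasso program with modified Gram matrices and a spectral constraint.

## 4 High Dimensional Minimax Rates

Fix integers $1\le\Delta_k\le d_k-1$. Let $\mathcal C$ be the class of precision matrices satisfying:

**(A1)** Every row of $\mathrm{offd}(\Psi_k)$ has at most $\Delta_k$ nonzero entries.

**(A2)** $\Omega\in\mathcal K_M$.

Procedures may know $M$ and the $\Delta_k$. Define
$$\ell_k=1+\log\frac{d_k}{\Delta_k},\qquad a_k=d_k\Delta_k\ell_k,\qquad\Delta_+=\sum_k\Delta_k,\qquad G=\sum_k\sqrt{a_k\log d_k}.$$
In (2) we take $\rho_k=C_1M\sqrt{\ell_k/N_k}$, where $C_1$ is a large absolute constant. The *balanced case* is $d_k=d$ and $\Delta_k=\Delta$ for all $k$, and there we drop the subscripts.

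### 4.1 Adaptive sampling of entries

Let
$$R=\frac1Q\Big(\sum_ka_k+\frac{G^2}{\log q}\Big).$$

**Theorem 1 (Sampling lower bound).** Every $(Q,q)$-procedure satisfies
$$\sup_{\Omega\in\mathcal C}\mathbb E\mathcal L(\hat\Omega)\ge c\min\Big\{R,\ \frac{\log q}{\Delta_+\log p}\Big\}.$$

**Theorem 2 (Sampling upper bound).** Suppose $q\ge\max_kd_k$. Algorithm 1 is a $(Q,q)$-procedure, chooses its cells without looking at the data, and satisfies $\sup_{\Omega\in\mathcal C}\mathbb E\mathcal L(\hat\Omega)\le CR$.

Thus $R$ is the minimax rate whenever $q\ge\max_kd_k$ and $R\le\log q/(\Delta_+\log p)$. In the balanced case, put $L=\log_dq\in[1,K]$. Then $R$ is within a factor of two of $K^2a/(QL)$, and the two bounds match once $Q\ge K^4\Delta a$.

**Comparison to TeraLasso.** For complete data, $Q=np$ and $q=p$. The Cauchy–Schwarz inequality gives $G^2\le\log p\sum_ka_k$. Hence the minimax risk is of order $\sum_ka_k/(np)$ when $np\ge\Delta_+\sum_ka_k$. The corresponding GZH bound is of order $K\Delta_+\max_kd_k\log p/(np)$. Their bound holds with high probability for subgaussian data, while ours are in expectation for Gaussian data.

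**Recovery of the graphs.** The same arguments locate the budget at which most edges can be found.

**Corollary 1.** In the balanced case, let $q\ge d$, $L=\log_dq$ and $0<\theta^2\le L/(64K^3\Delta^2)$. Restrict $\mathcal C$ to matrices whose nonzero off-diagonal entries have magnitude at least $\theta$. Put $\eta=QL\theta^2/(Kd\ell)$. Over $(Q,q)$-procedures, the minimax expected number of misclassified pairs in the $K$ factor graphs is at most $CKd\Delta/\eta$. It is at least $cKd\Delta$ if $\eta\le c$.

### 4.2 One pass with limited memory

**Theorem 3 (Memory bounds).** In the balanced case, let $L=\min\{K,\log_dB\}$.

(a) If $B\ge Kd$, every $B$-bit procedure satisfies
$$\sup_{\Omega\in\mathcal C}\mathbb E\mathcal L(\hat\Omega)\ge c\min\Big\{\frac{K^2a}{npL},\ \frac{L}{K^2\Delta}\Big\}.$$

(b) If $B\ge\{Kd\log(np)\}^C$, Algorithm 2 is a $B$-bit procedure with
$$\sup_{\Omega\in\mathcal C}\mathbb E\mathcal L(\hat\Omega)\le C\frac{K^2a}{npL}.$$

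Suppose $np\ge K^4\Delta a$ and $B\ge Kd$. By part (a), a worst-case risk of at most $\gamma Ka/(np)$ forces $B\ge p^{c/\gamma}$, whichever data-independent order is used. For a single $2\times\dots\times2$ tensor, the model has $2K+1$ parameters, and rate-optimal estimation in one pass needs $2^{cK}$ bits when $K$ is large.

## 5 Box Sampling Algorithms

The first algorithm makes a fraction of order $x_k$ of the budget serve axis $k$, where
$$x_k=\min\Big\{1,\ \frac{\log q}{G}\sqrt{\frac{a_k}{\log d_k}}\Big\}.$$
These weights satisfy
$$\sum_kx_k\log d_k\le\log q,\qquad\sum_k\frac{a_k}{Qx_k}\le R.\tag{3}$$

**Algorithm 1 (limited entries).**

1. If $R>c_0$, a small absolute constant, return $I$.
2. Call axis $k$ *long* if $d_k>q^{1/8}$. Each long axis forms its own group. List the other axes by decreasing $x_k$ and cut the list into *short groups*, closing a group as soon as its volume exceeds $q^{1/8}$. Put $x_J=\max_{k\in J}x_k$.
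3. Plan three samples:
   - a diagonal sample of $T=\lceil Q/30\rceil$ cells;
   - a pilot sample of $\lceil Qx_k/(30d_k\log q)\rceil$ boxes of type $\{k\}$, for every $k$;
   - a main sample of $\nu_J$ boxes for every group $J$, where $\nu_J=\lceil Qx_J/(30\,\mathrm{vol}(J))\rceil$ for a long axis and $\nu_J=\lceil Qx_J/(30\,\mathrm{vol}(J))+\log q\rceil$ for a short group.
4. Assign each planned box or cell to the first tensor that has room for it under the limit $q$. Independently for each sample, type and tensor, draw the positions uniformly without replacement.
5. Compute $\Theta=\mathcal T(I)$ from the pilot sample. Return $\mathcal T(\Theta)$ computed from the main sample. Both fits use the same diagonal sample.

In a single pass the boxes must also be disjoint. The second algorithm arranges this by letting two thirds of the coordinates decide how the remaining third is read.

**Algorithm 2 (limited memory).**

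1. If $K<K_0$, a constant depending on $M$, treat each tensor as one box and go to step 4.
2. Put $L'=\min\{K,\lfloor\frac12\log_dB\rfloor\}$ and $m=\lceil K/L'\rceil$. Split the axes into three classes of size at least $\lfloor K/3\rfloor$, so that $V=V_0\times V_1\times V_2$. Split each class into at most $m$ groups of at most $L'$ axes.
3. Independently for each tensor and each class $r$, choose uniformly random disjoint sets $F_{r,0},\dots,F_{r,m}\subset V_r$. The first has size $\lfloor|V_r|/2\rfloor$ and the others have size $\lfloor|V_r|/(2m)\rfloor$. Give group $j$ of class $r$ the boxes of its type that make up $V_r\times F_{r+1,j}\times F_{r+2,0}$. Class indices are taken modulo 3.
4. Read the boxes one at a time, then the remaining cells. Clip each entry to $[-np,np]$ and round it to a multiple of $1/(np)$. Accumulate the sums of products needed for (1), and the sums of squares needed for $S_0$ with $T=np$.
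5. Starting from $I$, apply $\mathcal T$ a total of $\lceil\log_2(np)\rceil$ times and return the result.

Neither algorithm needs to form a $p\times p$ matrix. For $\Theta=\oplus_k\Psi_k'$, the identity $\Theta^{-1}=\int_0^\infty\bigotimes_k\exp(-t\Psi_k')\,dt$ (Grasedyck, 2004) expresses the corrections in (1) and the gradient in (2) through one-dimensional integrals.

## 6 Conclusion

For Gaussian Kronecker sum models with bounded spectrum and sufficiently large budgets, we have found the minimax cost of reading few entries and of remembering few bits. In the balanced case, both costs are governed by the number of axes of the largest subtensor that fits within the budget.

We have not determined the risk when the second term in the minimum of Theorem 1 or Theorem 3(a) is the smaller one. The memory bound also leaves open data-dependent orders and several passes. With $K$ passes in different orders, each Gram matrix can be accumulated fiber by fiber, so the question concerns intermediate numbers of passes.

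## A Appendix outline

Appendix B proves the isoperimetric inequality used in both lower bounds. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Corollary 1. Appendix E proves Theorem 3.

## B A Weighted Isoperimetric Inequality

For a set $O$ of cells and $u\in O$, let $f_k(u)$ be the number of cells of $O$ in the mode-$k$ fiber through $u$, including $u$.

**Lemma 4.** For a nonempty set $O$ of cells of one tensor and any $g:O\to[0,\infty)$,
$$\sum_k\sum_{u\in O}\{1+g(u)\}\log f_k(u)\le9\log|O|\sum_{u\in O}\exp g(u).$$

*Proof.* Put $w=\exp g$, and let $U\in O$ be random with law $w/w(O)$. Conditioning reduces Shannon entropy, so
$$\sum_kH(U_k\mid U_{-k})\le\sum_kH(U_k\mid U_1,\dots,U_{k-1})=H(U)\le\log|O|.$$
Also
$$w(O)H(U_k\mid U_{-k})=\sum_F\sum_{u\in F}w(u)\log\frac{w(F)}{w(u)},$$
where $F$ ranges over the intersections of $O$ with mode-$k$ fibers. It therefore suffices to show, for $f=|F|\ge2$, that
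$$\sum_{u\in F}\{1+g(u)\}\log f\le9\sum_{u\in F}w(u)\log\frac{w(F)}{w(u)}.\tag{4}$$

Let $u^*$ maximize $w$ on $F$. We have $w(F)\ge f\ge2$ and $\log f\le(f-1)\log2$. Hence
$$\{1+g(u^*)\}\log f\le\{1+\log w(F)\}(f-1)\log2\le2(f-1)\log w(F).$$
So the left side of (4) is at most $3\sum_{u\ne u^*}\{1+g(u)\}\log w(F)$.

For $u\ne u^*$ we have $w(F)/w(u)\ge2$, and therefore
$$\log w(F)\le\Big\{1+\frac{g(u)}{\log2}\Big\}\log\frac{w(F)}{w(u)}.$$
Finally, $(1+y)(1+y/\log2)\le3\exp y$ for $y\ge0$. This proves (4). $\square$

## C Proof of Theorem 1 (adaptive sampling)

**Proof plan.** We put a prior on the factor graphs and proceed in three steps.

(i) We assign each axis an effective sample size and bound these sizes jointly by Lemma 4.

(ii) We bound the information gathered about each edge while that edge is still improbable.

(iii) We convert this bound into a bound on the Bayes risk.

Extra readings cannot hurt, so assume that exactly $Q$ distinct cells $v_1,\dots,v_Q$ are read. Put $O_t=\{v_1,\dots,v_t\}$ and $O=O_Q$. Let $\mathcal F_t$ be generated by the seed and the first $t$ values, so that $v_t$ is $\mathcal F_{t-1}$-measurable.

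### C.1 The prior and the conditional laws

Let $z_k=\Delta_k/(8d_k)$. Independently for each $k$, draw a graph $\omega_k$ on $[d_k]$ of maximum degree at most $\Delta_k$, with probability proportional to $z_k^{\#\text{edges}}$. Let $A_k$ be $\theta_k>0$ times its adjacency matrix. Put
$$A=\bigoplus_kA_k,\qquad\Omega=I-A,\qquad\alpha=\sum_k\Delta_k\theta_k .$$
We require $\alpha\le1/8$, which ensures $\Omega\in\mathcal C$. Expectations in this appendix include the prior.

For a pair $e=\{i,j\}$ on axis $k$, let $\omega_e$ be its indicator, and let $\omega_{-e}$ denote all other indicators on all axes. Call $e$ *free* if $i$ and $j$ both have degree less than $\Delta_k$ in $\omega_k\setminus e$. Given $\omega_{-e}$, the probability that $\omega_e=1$ is $z_k/(1+z_k)$ if $e$ is free, and zero otherwise. Expected degrees are thus at most $\Delta_k/8$, and Markov's inequality gives
$$\mathbb P(e\text{ is free})\ge3/4.\tag{5}$$

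Regard $A$ as a weighted graph on the cells of each tensor. A *copy* of $e$ is a pair of cells in one mode-$k$ fiber whose $k$th coordinates are $i$ and $j$. As in Malioutov et al. (2006), the weight of a walk is the product of its edge weights.

For $u\in O_t$, let $b_{tu}$ be the total weight of walks of positive length from $v_t$ to $u$ with no interior vertex in $O_t$. With $U=O_t^c$, the precision matrix of the entries in a fixed set $O_t$ is
$$I-A_{O_tO_t}-A_{O_tU}(I-A_{UU})^{-1}A_{UO_t}.$$
The choice of $v_1,\dots,v_t$ depends only on the seed and the values in $O_{t-1}$. Expanding the inverse as a geometric series therefore shows that, given $\omega$ and $\mathcal F_{t-1}$,
$$X_{v_t}\sim N(h_t/\lambda_t,1/\lambda_t),\qquad h_t=\sum_{u\in O_{t-1}}b_{tu}X_u,\qquad\lambda_t=1-b_{tv_t}.\tag{6}$$
Here $0\le b_{tu}\le\Gamma_{v_tu}$, where $\Gamma=\sum_{s\ge1}A^s$ is symmetric with row sums at most $1/7$. In particular $6/7\le\lambda_t\le1$.

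### C.2 Effective sample sizes

With $f_k$ computed from the final set $O$, define
$$Q_k=\mathbb E\sum_{u\in O}(1+X_u^2)\frac{\log f_k(u)}{\log d_k}.$$

**Lemma 5.** We have $Q_k\le\mathbb E\sum_{u\in O}(1+X_u^2)\le32Q$ and $\sum_kQ_k\log d_k\le288\,Q\log q$.

*Proof.* Let $\xi_t$ be the standard normal innovation in (6). Put $w_{tu}=\frac76\Gamma_{v_tu}$ and $w_t=\sum_{u\in O_{t-1}}w_{tu}\le1/6$. Then
$$|X_{v_t}|\le\sum_{u\in O_{t-1}}w_{tu}|X_u|+(1-w_t)\,2|\xi_t|.$$
The function $\phi(x)=\exp(x^2/16)$ is convex and increasing in $|x|$, so
$$\phi(X_{v_t})\le\sum_{u\in O_{t-1}}w_{tu}\phi(X_u)+\phi(2\xi_t).$$
The $v_t$ are distinct, so $\sum_tw_{tu}\le1/6$. Summing over $t$ gives $\frac56\sum_{u\in O}\phi(X_u)\le\sum_t\phi(2\xi_t)$. Since $\mathbb E\phi(2\xi_t)=\sqrt2$, we obtain $\mathbb E\sum_{u\in O}\phi(X_u)\le2Q$.

Now put $g(u)=X_u^2/16$, so that $1+X_u^2\le16\{1+g(u)\}\le16\phi(X_u)$. This gives the first claim. For the second, apply Lemma 4 to the cells read in each tensor, of which there are at most $q$. $\square$

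### C.3 Information about an improbable edge

Fix a pair $e$ on axis $k$ and a value of $\omega_{-e}$ for which $e$ is free. Let $P^1$ and $P^0$ be the laws of the observations when $\omega_e=1$ and $\omega_e=0$. Let $\Lambda_t$ be the likelihood ratio of $P^1$ to $P^0$ on $\mathcal F_t$, and put
$$\tau_e=\min\{t\le Q:\Lambda_t>z_k^{-1/2}\},$$
with $\tau_e=\infty$ if there is no such $t$. Let $\kappa_{te}$ be the Kullback–Leibler divergence of the law (6) under $P^1$ from that under $P^0$. Summing over the pairs of axis $k$, define
$$\mathcal I_k=\sum_e\mathbb E\Big[\omega_e\sum_{t=1}^Q\mathbf 1\{\tau_e\ge t\}\kappa_{te}\Big].$$

**Lemma 6.** $\mathcal I_k\le C\Delta_k\theta_k^2(Q_k+\alpha^2Q)$.

*Proof.* Let $(h_t,\lambda_t)$ and $(h_t',\lambda_t')$ be the parameters in (6) with and without $e$. The formula for the divergence between two normal laws gives
$$\kappa_{te}\le C\{(h_t-h_t')^2+(1+h_t^2)(\lambda_t-\lambda_t')^2\}.$$
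Put $Z_{te}=X_u$ if $\{v_t,u\}$ is a copy of $e$ with $u\in O_{t-1}$, and $Z_{te}=0$ otherwise. This variable is $\mathcal F_{t-1}$-measurable.

For $e\in\omega_k$, let $\Gamma^e_{vu}$ be the total weight of walks of length at least two from $v$ to $u$ that use a copy of $e$. Deleting $e$ removes exactly the walks that use it. Therefore
$$|h_t-h_t'|\le\theta_k|Z_{te}|+\sum_{u\in O_{t-1}}\Gamma^e_{v_tu}|X_u|,\qquad|\lambda_t-\lambda_t'|\le\Gamma^e_{v_tv_t}.$$

**Part I: Longer walks.** The matrix $\Gamma^e$ is symmetric. Let $\gamma_e(v)$ be its row sums. Each cell meets at most one copy of $e$, and at most $\Delta_k$ edges of axis $k$. Mark the step at which such an edge is used, and note that $\sum_{s\ge2}s\alpha^{s-1}\le3\alpha$. This gives
$$\gamma_e(v)\le3\alpha\theta_k,\qquad\sum_{e\in\omega_k}\gamma_e(v)\le3\alpha\Delta_k\theta_k .$$
By the Cauchy–Schwarz inequality, for $e\in\omega_k$,
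$$\kappa_{te}\le C\theta_k^2Z_{te}^2+C\alpha\theta_k\Big\{\sum_{u\in O_{t-1}}\Gamma^e_{v_tu}X_u^2+(1+h_t^2)\gamma_e(v_t)\Big\}.\tag{7}$$
Similarly $h_t^2\le\sum_{u\in O}\Gamma_{v_tu}X_u^2$, so $\sum_th_t^2\le\sum_{u\in O}X_u^2$.

Sum the last term of (7) over $t$ and $e\in\omega_k$, using the symmetry of $\Gamma^e$. The result is at most $C\alpha^2\Delta_k\theta_k^2\sum_{u\in O}(1+X_u^2)$. By Lemma 5, its expectation is at most $C\alpha^2\Delta_k\theta_k^2Q$.

**Part II: Direct neighbors.** It remains to show that
$$\sum_e\sum_t\mathbb E[\omega_e\mathbf 1\{\tau_e\ge t\}Z_{te}^2]\le4\Delta_kQ_k.\tag{8}$$
Let $\beta=\Delta_k/\sqrt{z_k}\ge\sqrt{d_k}$. Call step $t$ *crowded* if more than $\beta$ cells of the mode-$k$ fiber through $v_t$ have already been read. This event belongs to $\mathcal F_{t-1}$.

Each cell has at most $\Delta_k$ neighbors along axis $k$. The crowded steps therefore contribute at most
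$$\Delta_k\,\mathbb E\sum_{u\in O}X_u^2\,\mathbf 1\{f_k(u)-1>\beta\}.$$

For the other steps, we use that $\Lambda_{t-1}\le z_k^{-1/2}$ on $\{\tau_e\ge t\}$. If $e$ is free and $Y\ge0$ is $\mathcal F_{t-1}$-measurable, then
$$\mathbb E[\omega_e\mathbf 1\{\tau_e\ge t\}Y\mid\omega_{-e}]=\frac{z_k}{1+z_k}E^0[\Lambda_{t-1}\mathbf 1\{\tau_e\ge t\}Y]\le\frac{\sqrt{z_k}}{1+z_k}E^0Y\le\sqrt{z_k}\,\mathbb E[Y\mid\omega_{-e}].$$
If $e$ is not free, the left side is zero. Take $Y=Z_{te}^2\mathbf 1\{t\text{ is not crowded}\}$. A cell $u$ is followed in its fiber by at most $\min\{f_k(u)-1,\beta\}$ uncrowded steps. These steps thus contribute at most
$$\sqrt{z_k}\,\mathbb E\sum_{u\in O}X_u^2\min\{f_k(u)-1,\beta\}.$$

Each of the two contributions is at most $\Delta_k\mathbb E\sum_uX_u^2\min\{1,(f_k(u)-1)/\beta\}$. By concavity of the logarithm,
$$\min\Big\{1,\frac{f-1}{\beta}\Big\}\le\frac{\log f}{\log(1+\beta)}\le\frac{2\log f}{\log d_k}\qquad(f\ge1).$$
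This proves (8). $\square$

### C.4 The Bayes risk

**Proposition 7.** Let $y_k=\Delta_k\theta_k^2$. Every $(Q,q)$-procedure satisfies
$$\mathbb E\mathcal L(\hat\Omega)\ge\frac1{96}\sum_ky_k-C\sum_k\frac{y_k^2}{a_k}(Q_k+\alpha^2Q).$$

*Proof.* A pair $e$ on axis $k$ determines $2m_k$ entries of $\Omega$, each equal to $-\theta_k\omega_e$. Hence
$$\mathbb E\mathcal L(\hat\Omega)\ge\sum_k\frac{2\theta_k^2}{d_k}\sum_e\mathbb E\,\mathrm{Var}(\omega_e\mid\mathcal F_Q,\omega_{-e}).\tag{9}$$

Fix $\omega_{-e}$ with $e$ free. The posterior probability of $\omega_e=1$ is $\pi=z_k\Lambda_Q/(1+z_k\Lambda_Q)$, which is at most $1/2$ when $\tau_e=\infty$. Therefore
$$\mathbb E[\pi(1-\pi)\mid\omega_{-e}]=\frac{z_k}{1+z_k}E^1(1-\pi)\ge\frac{z_k}{2(1+z_k)}P^1(\tau_e=\infty).$$

By the chain rule,
$$I_e:=E^1\log\Lambda_{\tau_e\wedge Q}=E^1\sum_t\mathbf 1\{\tau_e\ge t\}\kappa_{te}.$$
The negative part of $\log\Lambda_{\tau_e\wedge Q}$ has $P^1$-mean at most $\sup_{0<x\le1}x\log(1/x)<1/2$, by a change of measure to $P^0$. Thus
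$$P^1(\tau_e\le Q)\log z_k^{-1/2}\le I_e+\tfrac12 .$$
Since $\log z_k^{-1/2}\ge\max\{1,\ell_k/2\}$, we get $P^1(\tau_e=\infty)\ge\frac12-2I_e/\ell_k$.

Average over $\omega_{-e}$ and sum over $e$. Use (5), $\binom{d_k}2\ge d_k^2/4$ and $z_k/(1+z_k)\ge\Delta_k/(9d_k)$. This gives
$$\sum_e\mathbb E\,\mathrm{Var}(\omega_e\mid\mathcal F_Q,\omega_{-e})\ge\frac12\Big(\frac{d_k\Delta_k}{96}-\frac{2\mathcal I_k}{\ell_k}\Big).$$
Substitute in (9) and apply Lemma 6. $\square$

*Proof of Theorem 1.* We choose the $y_k$ with sum
$$Y=c_1\min\Big\{R,\ \frac{\log q}{\Delta_+\log p}\Big\},\qquad c_1\le1/64 .$$
Then $\alpha^2\le\Delta_+Y\le c_1\log q/\log p$, so $\alpha\le1/8$. By Lemma 5,
$$Q_k+\alpha^2Q\le33Q,\qquad\sum_k(Q_k+\alpha^2Q)\log d_k\le289\,Q\log q.\tag{10}$$

If $\sum_ka_k\ge G^2/\log q$, take $y_k=Ya_k/\sum_la_l$ and use the first inequality. Otherwise take $y_k=Y\sqrt{a_k\log d_k}/G$ and use the second. In either case
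$$\sum_k\frac{y_k^2}{a_k}(Q_k+\alpha^2Q)\le578\,\frac{Y^2}R\le578\,c_1Y .$$
For small $c_1$, Proposition 7 gives a Bayes risk of at least $Y/200$. $\square$

## D Proof of Theorem 2 and Corollary 1

### D.1 An error bound for TeraLasso on boxes

For $\Theta\in\mathcal K_M$, put $H=\Sigma-\Theta^{-1}$. For $k\in J$, define the error due to the placement of the boxes:
$$D_k(\Theta)=\mathrm{offd}\Big\{\frac1{\nu_J}\sum_{\mathcal B}H^{(k,\mathcal B)}-H^{(k)}\Big\}.$$

**Lemma 8.** Suppose $\Omega\in\mathcal C$, the positions are independent of the data, and $N_k\ge\ell_k$ for all $k$. There is a random variable $Z\ge0$, with $\mathbb EZ\le\sum_k(\Delta_k\ell_k/N_k+d_k/T)$, such that simultaneously for all $\Theta\in\mathcal K_M$,
$$\mathcal L(\mathcal T(\Theta))\le C_2\Big\{Z+\sum_k\frac{\|D_k(\Theta)\|_F^2}{d_k}\Big\}.$$
Here $C_2$ depends only on $M$.

*Proof.* **Part I: Noise.** Write $S_k(\Theta)=\mathrm{offd}(\Sigma^{(k)})+W_k+D_k(\Theta)$, where $W_k$ does not depend on $\Theta$.

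Given the positions, an off-diagonal entry of $W_k$ is a centered average of $N_k$ products over disjoint pairs of cells. The matrix of this quadratic form has operator norm and squared Frobenius norm both equal to $1/(2N_k)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P(|[W_k]_{ij}|>t)\le2\exp\{-\psi(t)\},\qquad\psi(t)=cN_k\min(t^2/M^2,\,t/M).$$
For large $C_1$ we have $\psi(\rho_k)\ge2\ell_k$, because $N_k\ge\ell_k$. So $\psi(t)\ge\ell_k+\psi(t)/2$ for $t\ge\rho_k$.

Let $U_k$ be $W_k$ with its entries clipped to $[-\rho_k,\rho_k]$. Integrating the tail yields
$$\frac{\mathbb E\|W_k-U_k\|_F^2}{d_k}\le\frac{Cd_k\exp(-\ell_k)}{N_k}\le\frac{C\Delta_k}{N_k}.$$

The coefficient of $H_j$ in $S_0$ has mean $\langle H_j,\Sigma\rangle/p$. Its variance given the positions has mean at most $2M^2/T$, and the variance of its conditional mean is at most $M^2/T$. There are at most $\sum_kd_k$ coefficients, so
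$$\mathbb E\|S_0-\mathbb ES_0\|_F^2/p\le3M^2\sum_kd_k/T .$$

**Part II: Optimization.** We use the basic inequality, as in Rothman et al. (2008) and GZH. The orthogonal projection of $\Sigma$ onto the Kronecker sums is $\mathbb ES_0+\bigoplus_k\mathrm{offd}(\Sigma^{(k)})$. The matrix $\tilde S(\Theta)$ differs from it by $\bigoplus_kU_k+\Xi$, where
$$\Xi=S_0-\mathbb ES_0+\bigoplus_k\{W_k-U_k+D_k(\Theta)\}.$$
Let $E=\mathcal T(\Theta)-\Omega$ have off-diagonal factors $E_k$. Let $E_{k,S}$ be the restriction of $E_k$ to the support of $\mathrm{offd}(\Psi_k)$.

The function $-\log|\cdot|$ is $M^{-2}$-strongly convex on $\mathcal K_M$. Compare the objective (2) at $\mathcal T(\Theta)$ and at $\Omega$. Off the support, the penalty absorbs the term $\langle U_k,E_k\rangle$. Hence
$$\frac{\|E\|_F^2}{2M^2}\le\|\Xi\|_F\|E\|_F+2\sum_km_k\rho_k|E_{k,S}|_1\le\|E\|_F\Big\{\|\Xi\|_F+2\Big(p\sum_k\Delta_k\rho_k^2\Big)^{1/2}\Big\}.$$
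The last step uses $|E_{k,S}|_1\le\sqrt{d_k\Delta_k}\|E_k\|_F$ and $\sum_km_k\|E_k\|_F^2\le\|E\|_F^2$. Thus
$$\mathcal L(\mathcal T(\Theta))\le C\Big(\frac{\|\Xi\|_F^2}p+\sum_k\Delta_k\rho_k^2\Big).$$
Take $Z$ to be a suitable constant multiple of
$$\frac{\|S_0-\mathbb ES_0\|_F^2}p+\sum_k\frac{\|W_k-U_k\|_F^2}{d_k}+\sum_k\Delta_k\rho_k^2 .$$
Part I bounds its mean. $\square$

### D.2 Proof of Theorem 2

Every element of $\mathcal K_M$ has loss at most $M^2$, so we may assume $R\le c_0$.

**Part I: Budget.** A long axis satisfies $x_k\le8x_k\log d_k/\log q$. If a short group $J$ follows a short group $J'$, then $\mathrm{vol}(J')>q^{1/8}$. The ordering of the axes then gives $x_J\le8\sum_{k\in J'}x_k\log d_k/\log q$. The first short group has $x_J\le1$. By (3), $\sum_Jx_J\le9$.

Short groups have volume at most $q^{1/4}$, and $\sum_kx_k\le2\log q$. The three samples therefore have total volume at most
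$$0.4\,Q+3\sum_kd_k+Kq^{1/4}(1+\log q).$$
Here $\sum_kd_k\le RQ$, $K\le G\le\sqrt{RQ\log q}$ and $q\le Q$. So the total is at most $Q/2$ when $c_0$ is small.

Every box has volume at most $q$. Among the tensors it uses, step 4 leaves at most one with load $q/2$ or less. Since $Q\le nq$, it uses at most $n$ tensors. Sampling without replacement is possible because $q\le p$.

**Part II: Placement error.** Suppose $\Theta$ is independent of the box positions, and condition on it. Put
$$v_k=\frac1p\sum_F\|\mathrm{offd}(H_{FF})\|_F^2,$$
where $F$ ranges over the mode-$k$ fibers of $V$. Sampling without replacement does not increase the variance of a mean. Together with Jensen's inequality inside each box, this gives
$$\mathbb E\|D_k(\Theta)\|_F^2/d_k\le v_k/\nu_J .$$
Different axes involve disjoint entries of $H$, so
$$\sum_kv_k\le\|H\|_F^2/p\le\min\{M^2,\ M^4\mathcal L(\Theta)\}.\tag{11}$$
For a group consisting of one axis, $\nu_J=N_k$. Its placement error is then at most $M^2\Delta_k\ell_k/N_k$.

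**Part III: The two fits.** For the pilot sample, (3) gives $\sum_k\Delta_k\ell_k/N_k\le30R\log q$. Also $\sum_kd_k/T\le30R$. If $30R\log q\le1$, then $N_k\ge\ell_k$, and Lemma 8 and Part II yield
$$\mathbb E\mathcal L(\Theta)\le CR\log q.\tag{12}$$
If $30R\log q>1$, then (12) holds because the loss is bounded.

For the main sample, $\sum_k\Delta_k\ell_k/N_k\le30R\le1$. Its positions are independent of the pilot estimate $\Theta$. By Part II, the long axes have total placement error at most $CR$. Short groups have $\nu_J\ge\log q$, so by (11) and (12) their total is at most $M^4\mathbb E\mathcal L(\Theta)/\log q\le CR$. Lemma 8 completes the proof. $\square$

### D.3 Proof of Corollary 1

For the upper bound, threshold the estimated factors at $\theta/2$. Each misclassified pair contributes at least $\theta^2/(2d)$ to the loss of the unthresholded estimate. By Theorem 2, the expected number of such pairs is at most $CdR/\theta^2\le CKd\Delta/\eta$.

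For the lower bound, use the prior of Appendix C with $\theta_k=\theta$. The hypothesis gives $\alpha^2\le L/(64K)$, so $\alpha\le1/8$ and (10) holds. Estimated graphs with edge weights $\theta$ define an estimate of $\Omega$ whose loss is $2\theta^2/d$ times the number of misclassified pairs. By Proposition 7 and (10), its Bayes risk is at least $K\Delta\theta^2(1/96-C\eta)$. $\square$

## E Proof of Theorem 3 (limited memory)

We write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

### E.1 Lower bound

We use the following standard strong data processing inequality.

**Lemma 9.** Let $U,U'$ be jointly Gaussian vectors with identity covariances and cross-covariance $\Pi=\mathbb EU'U^T$, where $\|\Pi\|_2\le r\le1$. If $\sigma$ is a function of $U$, then $\mathrm I(\sigma;U')\le r^2\,\mathrm I(\sigma;U)$.

*Proof.* Let $\xi,\xi'$ be independent standard normal vectors. The channel $U\mapsto U''=rU+\sqrt{1-r^2}\,\xi$ contracts relative entropy to the standard normal law by the factor $r^2$. This is the semigroup form of the logarithmic Sobolev inequality of Gross (1975). The channel from $U$ to $U'$ is this one followed by
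$$U''\mapsto r^{-1}\Pi U''+(I-r^{-2}\Pi\Pi^T)^{1/2}\xi',$$
which maps a standard normal law to a standard normal law. Apply both channels to the law of $U$ given $\sigma$, and average over $\sigma$. $\square$

**Part I: The prior.** Put $\Delta'=\min\{\Delta,\lfloor d/2\rfloor\}\ge\Delta/2$ and $b=\lfloor d/(2\Delta')\rfloor\ge d/(4\Delta')$. On each axis choose $\Delta'$ left and $\Delta'$ right index sets, all disjoint and of size $b$. Between every left set and every right set, place $\theta$ times an independent uniform signed permutation matrix. Symmetrize to obtain $A_k$, and put $A=\bigoplus_kA_k$ and $\Omega=I-A$.

Choose $\theta$ so that
$$Y:=K\Delta\theta^2=c_1\min\Big\{\frac{K^2a}{npL},\ \frac L{K^2\Delta}\Big\},\qquad c_1\le1/64 .$$
Then $\alpha:=K\Delta\theta$ satisfies $\|A\|_2\le\alpha$ and $\alpha^2\le c_1L/K$. In particular $\Omega\in\mathcal C$.

The prior does not depend on the procedure. We may therefore fix the seed, and with it the order of the cells.

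**Part II: Information in the final state.** Cut the stream into consecutive blocks $O_1,O_2,\dots$ of $B^3$ cells, the last possibly shorter. Let $\sigma_j$ be the state after block $j$. For fixed $A$, write $\mathrm{KL}(\cdot)$ for the divergence of the law of a variable under $I-A$ from its law under $I$.

Under $\Omega=I$, the block $X_{O_j}$ is independent of $\sigma_{j-1}$. Data processing therefore gives
$$\mathrm{KL}(\sigma_j)\le\mathrm{KL}(\sigma_{j-1})+\mathrm{KL}(X_{O_j})+\mathrm I(\sigma_{j-1};X_{O_j}),\tag{13}$$
where the mutual information is computed under $I-A$.

After whitening, the cross-covariance between a block and all earlier cells has norm at most $\|\Sigma-I\|_2/\lambda_{\min}(\Sigma)\le2\alpha$. By Lemma 9, the last term of (13) is at most $4\alpha^2B$. It is zero for $j=1$. Since $B\ge K\Delta$, these terms sum to at most
$$4\alpha^2np/B^2\le4\theta^2np .$$

Extend $A$ and $\Sigma$ block diagonally over the $n$ tensors. We have $\Sigma-I=A+A^2\Sigma$, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Hence
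$$\sum_j\mathrm{KL}(X_{O_j})\le\sum_j\|A_{O_jO_j}\|_F^2+\|A^2\Sigma\|_F^2 .$$
The last term is at most $2\alpha^2\cdot npK\Delta\theta^2\le2\Delta\theta^2npL$.

For the first term, apply Lemma 4 with $g=0$ to the part of each block in each tensor. Such a part has at most $\min(B^3,p)\le d^{3L}$ cells. Since $f-1\le d\log f/\log d$ for $1\le f\le d$, at most $27\,dL\,np$ ordered pairs of distinct cells share both a block and a fiber. Each such pair has prior mean $\mathbb EA_{uv}^2\le\theta^2/b\le4\Delta\theta^2/d$. All other pairs within a block have $A_{uv}=0$.

Sum (13) over $j$ and average over the prior. Since $L\ge1$, the final state $\sigma$ satisfies
$$\mathrm I(A;\sigma)\le\mathbb E\,\mathrm{KL}(\sigma)\le C\Delta\theta^2npL\le Cc_1Ka.\tag{14}$$

**Part III: From information to risk.** The permutation matrices have $N=K\Delta'^2b\ge Kd\Delta/8$ rows in total. Let $I-A^*$ be a point in the support of the prior nearest to $\hat\Omega$ in Frobenius norm. Let $N^*$ count the rows on which $A^*$ and $A$ agree.

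Each disagreeing row contributes at least $4\theta^2/d$ to $\mathcal L(I-A^*)$. Also $\mathcal L(I-A^*)\le4\mathcal L(\hat\Omega)$ by the triangle inequality. Thus
$$\mathcal L(\hat\Omega)\ge\theta^2(N-N^*)/d.\tag{15}$$

Put $\chi=2(b!)^{1/b}\ge\max\{2,2b/3\}$, so that $\log\chi\ge c\ell$. Any $s$ specified rows of one signed permutation matrix take specified values with probability at most $2^{-s}(b-s)!/b!\le\chi^{-s}$. For fixed $A^*$, expanding over subsets of rows gives, under the prior,
$$\mathbb E\chi^{N^*}\le\sum_{s=0}^N\binom Ns(\chi-1)^s\chi^{-s}=(2-1/\chi)^N\le\chi^{0.6N}.$$
The variational formula for relative entropy now gives, under the joint law of $A$ and $\sigma$,
$$\mathbb EN^*\le0.6N+\mathrm I(A;\sigma)/\log\chi .$$
Since $N\log\chi\ge cKa$, (14) shows that $\mathbb EN^*\le0.7N$ when $c_1$ is small. By (15), the Bayes risk is at least $cY$. This proves part (a). $\square$

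### E.2 Upper bound

**Part I: Feasibility.** In step 3 of Algorithm 2, the regions of two groups in one class are disjoint because the sets $F_{r+1,j}$ are disjoint. Regions of class $r$ have their $V_{r+2}$ coordinate in $F_{r+2,0}$, whereas regions of class $r+1$ have it outside that set. So all boxes are disjoint.

Each box has at most $\sqrt B$ cells. For $K<K_0$, this follows by taking the exponent $C$ in the hypothesis at least $2K_0$. The procedure stores one box and at most $Kd^2$ sums. Each stored number takes $O(\log(np))$ bits, so $B$ bits suffice.

We have $L'\ge L/4$. For large $K_0$, each group receives at least $p/(16m)$ cells of each tensor. In both cases of the algorithm, therefore, $N_k\ge c\,npL/(Kd)$, and
$$\sum_k\Delta\ell/N_k\le CK^2a/(npL).$$
We may assume that the right side is at most one, since the loss is bounded. Then Lemma 8 applies.

Clipping and rounding change each product $X_uX_v$ by at most $C/(np)$ in $L^2$. This adds to $\Xi$ a term that does not depend on $\Theta$ and whose squared Frobenius norm, divided by $p$, has mean at most $CKd/(np)$. So the conclusion of Lemma 8 holds with $\mathbb EZ\le CK^2a/(npL)$. If $K<K_0$, then $D_k(\Theta)=0$ and the proof is complete.

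**Part II: Uniform control of the placement error.** Let $K\ge K_0$ and fix $\Theta$. An entry of $D_k(\Theta)$ is an average of $n$ independent terms, one per tensor. Each term is the mean of a function over $F_{r+1,j}\times F_{r+2,0}$ minus its mean over $V_{r+1}\times V_{r+2}$. The function is bounded in magnitude by $\|H\|_2$. The two sets are independent and uniform, and each has size at least $s=d^{\lfloor K/3\rfloor}/(4K)$.

Consider the centered mean of at least $s$ values drawn without replacement from a population in $[-h,h]$. Its moment generating function is at most $\exp\{\lambda^2h^2/(2s)\}$ (Hoeffding, 1963). Applying this to one set and then the other gives
$$\mathbb P\big(|[D_k(\Theta)]_{ij}|>t\|H\|_2\big)\le2\exp(-nst^2/4).\tag{16}$$

Take $t=c_2/(Kd)$ with $c_2\le1$. The set $\mathcal K_M$ has a $1/(np)$-net in operator norm with at most $(3Mnp)^{Kd^2}$ points. Take a union bound in (16) over this net and over all $k,i,j$. Since $\log(np)\le nKd$, the failure probability is at most $1/(np)$ as soon as $d^{\lfloor K/3\rfloor}\ge CK^5d^5/c_2^2$. This holds for every $d\ge2$ when $K_0$ is large enough in terms of $M$ and $c_2$.

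The entries of $D_k$ are linear in $H$ and bounded by $2\|H\|_2$. Inversion is $M^2$-Lipschitz on $\mathcal K_M$. Outside the failure event, therefore, every $\Theta\in\mathcal K_M$ satisfies
$$|[D_k(\Theta)]_{ij}|\le tM^2\|\Theta-\Omega\|_2+3M^2/(np).$$
The spectral norm lemma in the supplement of GZH states that $\|E\|_2^2\le(K+1)\|E\|_F^2/\min_km_k$ for every Kronecker sum $E$. Here it gives $\|\Theta-\Omega\|_2^2\le(K+1)d\,\mathcal L(\Theta)$. Hence
$$\sum_k\frac{\|D_k(\Theta)\|_F^2}d\le4M^4c_2^2\,\mathcal L(\Theta)+\frac{CKd}{np}.$$

**Part III: Iteration.** Choose $c_2$ so that $4M^4c_2^2C_2\le1/2$. Outside the failure event, Lemma 8 gives
$$\mathcal L(\mathcal T(\Theta))\le\tfrac12\mathcal L(\Theta)+C\Big(Z+\frac{Kd}{np}\Big)\qquad\text{for all }\Theta\in\mathcal K_M .$$
After $\lceil\log_2(np)\rceil$ iterations, the loss is at most $C\{Z+Kd/(np)\}$. The failure event contributes at most $M^2/(np)$ to the risk. Taking expectations proves part (b). $\square$
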